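# Logarithmic last-iterate rates for split variational inclusions with a Banach target space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the forward-backward method for a consistent split variational inclusion. The linear operator, normalized to have norm at most one, maps a Hilbert space into a reflexive, smooth and strictly convex Banach space $E$, and the step size $\tau\in(0,2)$ is constant. In every such $E$, the residual of the $N$th iterate is $O((\log N)^{-a})$ for some $a>0$ depending only on $\tau$.

A logarithmic rate cannot be avoided. For $E=L_p[0,1]$ with $1<p<2$, no constant step size gives a polynomial worst-case rate, and the exponent of $\log N$ is $\frac{p}{2(2-p)}\log_2\frac1\tau$ up to an additive constant depending only on $p$. For the target $L_2([0,1];E)$, the worst-case rate is polynomial if and only if $\tau\le 2/c$, where $c\in[1,\infty]$ is the Lipschitz constant of the duality mapping of $E$. As an application, we find step sizes at which the inertial projection and contraction method stops at a point that is not a solution.

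**Mathematics Subject Classification:** 47H05; 47J25; 65K15; 46B20.

**Keywords:** Split variational inclusion; metric resolvent; last iterate; duality mapping; lower bound.

## 1 Introduction

Split inverse problems [9] couple two problems through a linear operator. In the *split variational inclusion problem* (SVIP) [7, 17], the data are maximal monotone operators $B_1,B_2$ and a bounded linear operator $A:H\to E$, and one seeks $x^*$ with

$$0\in B_1(x^*)\quad\text{and}\quad 0\in B_2(Ax^*). \tag{1.1}$$

When $H$ is a Hilbert space and $E$ is a Banach space, the counterpart of Byrne's CQ method [6] is the forward-backward iteration

$$x_{n+1}=J_r^{B_1}(x_n-\tau Tx_n),\qquad T=A^*J(I-Q_\mu^{B_2})A. \tag{1.2}$$

Here $J_r^{B_1}$ is the resolvent of $B_1$, $Q_\mu^{B_2}$ is the metric resolvent of $B_2$, and $J$ is the duality mapping of $E$. Takahashi [20] studied (1.1) in Banach spaces. Alofi, Alsulami and Takahashi [1] added an anchor to (1.2), and Tang [21] added inertia. Tang, Gibali and Cho [22] use (1.2) as the predictor in two inertial projection and contraction methods.

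Two different geometric hypotheses occur in [22]. Its main section takes $E$ to be 2-uniformly convex and smooth, which includes $L_p$ for $1<p<2$. Its Lemma 3.2, which makes $T$ Lipschitz continuous, takes $E$ to be 2-uniformly smooth, which excludes those spaces. The convergence of (1.2) needs neither hypothesis: for $\|A\|\le1$ and $0<\tau<2$, the iterates converge weakly and the best of the first $N$ residuals is $O(N^{-1/2})$. This suggests the following question.

> Does the geometry of the target space affect how fast the iterates of (1.2) themselves solve (1.1)?

Let $c(E)\in[1,\infty]$ be the Lipschitz constant of $J$. If $\tau\le 2/c(E)$, the iteration map is nonexpansive, and a polynomial rate follows as in the classical theory [2, 10, 11]. For larger steps one knows that $T$ is monotone and *star-cocoercive*, that is, $\langle x-z,Tx\rangle\ge\|Tx\|^2$ for solutions $z$. Gorbunov, Loizou and Gidel [14] obtain best-iterate bounds from star-cocoercivity, but use full cocoercivity for the last iterate. The Banach space rates of Jin [16] concern Landweber-type methods under source conditions. We know of no uniform last-iterate estimate for (1.2) when $\tau>2/c(E)$.

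We prove the following for consistent problems with $\|A\|\le1$ and a constant step $\tau\in(0,2)$.

1. In every reflexive, smooth and strictly convex $E$, the residual of $x_N$ is bounded by a negative power of $\log N$ that depends only on $\tau$ (Theorem 3.3).
2. In $L_p[0,1]$, $1<p<2$, the worst-case residual lies between two negative powers of $\log N$. Both exponents equal $\frac{p}{2(2-p)}\log_2\frac1\tau+O_p(1)$ (Theorem 3.10).
3. For the target $L_2([0,1];E)$, the worst-case rate is polynomial when $\tau\le2/c(E)$ and logarithmic when $\tau>2/c(E)$ (Theorem 3.11).

In items 2 and 3, a single problem with $H=\ell_2$ and $B_1=0$ exhibits the slow rate along a subsequence, even for the step lengths $\|x_{N+1}-x_N\|$. Gaps between last and averaged iterates are known for other methods [8, 13], as are sharp step-size thresholds for convergence [19]. Our threshold lies inside the range of convergence and is determined by the norm of the target.

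Several of our tools are borrowed. Comparing an orbit with its own time shifts goes back to Bruck [5] and Djafari Rouhani [12], and we combine it with Widman's hole-filling device [23]. Shift operators are familiar examples for averaged iterations [2]. Extending prescribed data to a maximal monotone operator is the usual step in performance estimation [18]. The new ingredient of the lower bound is a cascade of travelling waves in which each time scale is roughly the square of the preceding one.

Section 2 collects the facts that we need about duality mappings. Section 3 contains the upper and lower bounds. Section 4 treats the projection and contraction method, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

All spaces are real. Throughout, $E$ is a nonzero reflexive, smooth and strictly convex Banach space. The normalized duality mapping $J:E\to E^*$ is then a bijection. The mappings $J$ and $J^{-1}$ are the Gateaux derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$, respectively.

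Let $B:E\to2^{E^*}$ be maximal monotone and $\mu>0$. For each $y\in E$ there is exactly one point $Q_\mu^By$ with

$$J(y-Q_\mu^By)\in\mu B(Q_\mu^By), \tag{2.1}$$

and the fixed points of $Q_\mu^B$ are the zeros of $B$; see [4]. In a Hilbert space this is the firmly nonexpansive resolvent $J_\mu^B$.

Put

$$c(E)=\sup_{x\ne y}\frac{\|Jx-Jy\|}{\|x-y\|}.$$

This constant is finite exactly when $E$ is 2-uniformly smooth. We use the convention $1/\infty=0$.

We write $L_p=L_p[0,1]$ and $L_2(E)=L_2([0,1];E)$. The space $L_2(E)$ is again reflexive, smooth and strictly convex, with dual $L_2(E^*)$ (see [15] for the duality). Its duality mapping acts pointwise, so $c(L_2(E))=c(E)$.

**Lemma 2.1.** *For $x,x'\in E$, put $t=\|x\|$, $t'=\|x'\|$ and*

$$\Phi(x,x')=\tau\|Jx-Jx'\|^2-2\langle x-x',Jx-Jx'\rangle .$$

(i) *If $0<\tau<2$, then*

$$\Phi(x,x')\le-\alpha(t-t')^2+\eta\, t'^2 \tag{2.2}$$

*with $\alpha=1-\tau/2$ and $\eta=8\tau/\alpha$.*

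(ii) *If $E=L_p$, $1<p<2$, and $0<\tau\le1/2$, then (2.2) holds with $\alpha=1$ and $\eta=4(2\tau)^{p/(2-p)}$.*

(iii) *If $c(E)<\infty$, then $\langle x-x',Jx-Jx'\rangle\ge\|Jx-Jx'\|^2/c(E)$. In particular, $\Phi\le0$ for $\tau\le2/c(E)$.*

*Proof.* (i) We have $\langle x-x',Jx-Jx'\rangle\ge(t-t')^2$ and $\|Jx-Jx'\|\le(t-t')+2t'$. Hence

$$\Phi\le-2\alpha(t-t')^2+4\tau(t-t')t'+4\tau t'^2\le-\alpha(t-t')^2+\Big(\frac{4\tau^2}{\alpha}+4\tau\Big)t'^2,$$

and $\tau+\alpha\le2$.

(ii) The case $tt'=0$ is immediate. Otherwise let $q=p/(p-1)$, $v=Jx/t$, $v'=Jx'/t'$ and $d=\|v-v'\|/2$. Clarkson's inequality in $L_q$ gives $\|v+v'\|\le2(1-d^q)^{1/q}\le 2-2d^q/q$. So both $\langle x/t,v'\rangle$ and $\langle x'/t',v\rangle$ are at most $1-2d^q/q$, and

$$\langle x-x',Jx-Jx'\rangle\ge(t-t')^2+4tt'd^q/q .$$

Also $\|Jx-Jx'\|\le|t-t'|+2d\min\{t,t'\}$. Therefore

$$\Phi\le-(2-2\tau)(t-t')^2+8\min\{t,t'\}^2\,(\tau d^2-d^q/q).$$

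The last bracket is largest when $d^{q-2}=2\tau$, so it is at most $\frac12(2\tau)^{q/(q-2)}$. Finally, $q/(q-2)=p/(2-p)$.

(iii) This is the usual Baillon–Haddad argument. The convex function $f=\frac12\|\cdot\|^2-Jx'$ is minimal at $x'$ and has a $c(E)$-Lipschitz derivative. Thus

$$f(x')\le\inf_h\Big\{f(x)+\langle h,Jx-Jx'\rangle+\frac{c(E)}2\|h\|^2\Big\}=f(x)-\frac{\|Jx-Jx'\|^2}{2c(E)} .$$

Exchange $x$ and $x'$ and add the two inequalities. □

## 3 Main results

Let $H$ be a Hilbert space, let $B_1:H\to2^H$ and $B_2:E\to2^{E^*}$ be maximal monotone, and let $A:H\to E$ be linear with $\|A\|\le1$. After rescaling, this covers any nonzero $A$, with $\tau\|A\|^2$ in place of $\tau$. We assume that the solution set $\Omega$ of (1.1) is nonempty.

> **Algorithm 1**
>
> **Initialization:** Fix $r,\mu>0$, a step size $\tau\in(0,2)$ and $x_0\in H$.
>
> **Iterative step:** Put $x_{n+1}=Gx_n$, where $G=J_r^{B_1}(I-\tau T)$ and $T=A^*J(I-Q_\mu^{B_2})A$.

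We measure accuracy by

$$\operatorname{res}(x)=\|x-J_r^{B_1}x\|+\|Ax-Q_\mu^{B_2}Ax\|,$$

which vanishes exactly on $\Omega$. Let $\mathcal E_N(E,\tau)$ be the supremum of $\operatorname{res}(x_N)$ over all $H,A,B_1,B_2,r,\mu$ as above and all $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$.

### 3.1 Convergence analysis

Write

$$Rx=(I-Q_\mu^{B_2})Ax,\qquad ux=(I-J_r^{B_1})(x-\tau Tx),\qquad e(x)=\big(\tau\|Rx\|^2+\|ux\|^2\big)^{1/2}.$$

Then $Gx=x-\tau Tx-ux$ and $\|Tx\|\le\|Rx\|$. Since $I-J_r^{B_1}$ is nonexpansive,

$$\|Gx-x\|^2\le3e(x)^2,\qquad \operatorname{res}(x)\le\|ux\|+(1+\tau)\|Rx\|\le(1+3\tau^{-1/2})\,e(x). \tag{3.1}$$

**Lemma 3.1.** *For $x,x'\in H$ and $z\in\Omega$,*

$$\|Gx-Gx'\|^2\le\|x-x'\|^2+\tau\Phi(Rx,Rx')-\|ux-ux'\|^2, \tag{3.2}$$

$$\|Gx-z\|^2\le\|x-z\|^2-(1-\tau/2)\,e(x)^2. \tag{3.3}$$

*If (2.2) holds on $E$ with $0<\alpha\le1$, then also*

$$\|Gx-Gx'\|^2\le\|x-x'\|^2-\alpha\big(e(x)-e(x')\big)^2+\eta\, e(x')^2. \tag{3.4}$$

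*Proof.* By (2.1), $JRx\in\mu B_2(Ax-Rx)$. Monotonicity of $B_2$ gives

$$\langle x-x',Tx-Tx'\rangle\ge\langle Rx-Rx',JRx-JRx'\rangle. \tag{3.5}$$

Expanding the square and using $\|A^*\|\le1$, we obtain

$$\|(x-\tau Tx)-(x'-\tau Tx')\|^2\le\|x-x'\|^2+\tau\Phi(Rx,Rx').$$

Firm nonexpansiveness of $J_r^{B_1}$ now yields (3.2).

For $x'=z$ we have $Gz=z$, $Rz=0$, $uz=0$ and $\Phi(Rx,0)=-(2-\tau)\|Rx\|^2$, which proves (3.3). Inequality (3.4) follows from (3.2), (2.2) and

$$(e(x)-e(x'))^2\le\tau(\|Rx\|-\|Rx'\|)^2+\|ux-ux'\|^2 .\qquad\square$$

The next lemma converts (3.4) into a rate.

**Lemma 3.2.** *Let $0<\alpha\le1$ and $\eta>0$. Let $x_n\in H$ and $e_n\ge0$ satisfy $\sum_{n\ge0}e_n^2\le\Sigma$ and $\|x_{n+1}-x_n\|^2\le3e_n^2$. Suppose that, for all $n\ge0$ and $m\ge1$,*

$$\|x_{n+m+1}-x_{n+1}\|^2\le\|x_{n+m}-x_n\|^2-\alpha(e_{n+m}-e_n)^2+\eta e_n^2. \tag{3.6}$$

*Put $P=\lceil1/\eta\rceil$, $\Lambda=3P^3$ and $a=\frac12\log_2\big(1+\frac{\alpha}{10\eta}\big)$. Then*

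$$e_N\le\sqrt\Sigma\,\Big(\frac{2\log\Lambda}{\log N}\Big)^{a}\qquad(N\ge2).$$

*Proof.* Fix $N$. For $k\le N$, let $W(k)=\sum_{N-k<n\le N}e_n^2$. We claim that

$$W(k)\le4^{-a}\,W(\Lambda k^2)\qquad\text{whenever }\Lambda k^2\le N. \tag{3.7}$$

Put $\ell=\Lambda k^2$ and $\Delta=W(\ell)-W(k)$. Since $(P+1)k\le\ell$, there is $m\in\{k,2k,\dots,Pk\}$ with

$$W(m+k)-W(m)\le\Delta/P\le\eta\Delta .$$

The interval $(N-\ell,\,N-m-k]$ contains at least $P^3k^2\ge Pm^2$ integers, and hence $Pm$ disjoint blocks of $m$ consecutive integers. On one of these blocks, starting at $n_0$ say, the sum of the $e_n^2$ is at most $\Delta/(Pm)$. By the Cauchy–Schwarz inequality,

$$\|x_{n_0+m}-x_{n_0}\|^2\le 3m\cdot\frac{\Delta}{Pm}\le3\eta\Delta .$$

Sum (3.6) over $n_0\le n\le N-m$. These indices lie in $(N-\ell,N-k]$ because $m\ge k$. Thus

$$\alpha\sum_{n=n_0}^{N-m}(e_{n+m}-e_n)^2\le4\eta\Delta .$$

Now sum $e_{n+m}^2\le2(e_{n+m}-e_n)^2+2e_n^2$ over $N-m-k<n\le N-m$. This gives

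$$W(k)\le\frac{8\eta}{\alpha}\Delta+2\eta\Delta\le\frac{10\eta}{\alpha}\big(W(\ell)-W(k)\big),$$

which rearranges to (3.7).

For $N<\Lambda$ the lemma is trivial. Otherwise let $j$ be the largest integer with $\Lambda^{2^j}\le N$. Apply (3.7) with $k=\Lambda^{2^i-1}$ for $0\le i<j$. We get $e_N^2=W(1)\le4^{-aj}\Sigma$, and $2^{j+1}>\log N/\log\Lambda$. □

**Theorem 3.3.** *Let $0<\tau<2$, $\operatorname{dist}(x_0,\Omega)\le1$ and $N\ge2$. The sequence generated by Algorithm 1 has the following properties, with $C_\tau$ depending only on $\tau$.*

(i) *It converges weakly to a point of $\Omega$, and $\min_{n\le N}\operatorname{res}(x_n)\le C_\tau N^{-1/2}$.*

(ii) *If $\tau\le2/c(E)$, then $\operatorname{res}(x_N)\le C_\tau N^{-1/4}$.*

(iii) *For every $E$, $\operatorname{res}(x_N)\le C_\tau(\log N)^{-a}$ with*

$$a=\tfrac12\log_2\Big(1+\frac{(2-\tau)^2}{320\,\tau}\Big).$$

(iv) *If $E=L_p$, $1<p<2$, and $\tau\le1/2$, then $\operatorname{res}(x_N)\le C_{p,\tau}(\log N)^{-a}$ with*

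$$a=\tfrac12\log_2\Big(1+\tfrac1{40}(2\tau)^{-p/(2-p)}\Big).$$

Parts (i) and (ii) use standard arguments and are included for comparison.

*Proof.* Put $e_n=e(x_n)$, and let $z\in\Omega$ satisfy $\|x_0-z\|\le1$. By (3.3), the distance from $x_n$ to each point of $\Omega$ is nonincreasing, and $\sum e_n^2\le\Sigma:=2/(2-\tau)$.

(i) The estimate follows from (3.1). We have $ux_n\in rB_1x_{n+1}$ and $JRx_n\in\mu B_2(Ax_n-Rx_n)$, while $ux_n$, $Rx_n$ and $x_{n+1}-x_n$ tend to zero in norm. By maximal monotonicity, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Opial's lemma gives weak convergence.

(ii) By Lemma 2.1(iii) and (3.2), $G$ is nonexpansive. The step lengths are therefore nonincreasing, and $\|x_{N+1}-x_N\|^2\le3\Sigma/N$. By (3.3),

$$(1-\tau/2)e_N^2\le\|x_N-z\|^2-\|x_{N+1}-z\|^2\le2\|x_{N+1}-x_N\| .$$

Now use (3.1).

(iii) and (iv) Inequality (3.4) with $x=x_{n+m}$ and $x'=x_n$ is (3.6). Apply Lemma 3.2 with the constants of Lemma 2.1(i) and (ii), respectively, and then use (3.1). □

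### 3.2 Slow orbits

The lower bounds rest on the following situation. A residual has a large component, of size $s$, that $A^*$ annihilates. Near that component the dual norm has little curvature in the directions that $A^*$ retains.

**Definition 3.4.** Let $\kappa>0$. We say that $E$ has a *$\kappa$-flat cone* with constants $K,C_0\ge1$ if there are bounded linear operators $A:\ell_2\to E$ and $V:\mathbb R\times\ell_2\to E^*$ with $\|A\|\le1$ and $A^*V(s,g)=g$, such that

$$\langle J^{-1}V\zeta-J^{-1}V\zeta',\,V\zeta-V\zeta'\rangle\le\kappa\|g-g'\|^2+C_0(s-s')^2 \tag{3.8}$$

for all $\zeta=(s,g)$ and $\zeta'=(s',g')$ in the cone $\{(s,g):K\|g\|\le s\}$.

**Lemma 3.5.** *Suppose that $E$ has a $\kappa$-flat cone with operator $A$ and constants $K,C_0$. Let $(x_i,s_i,g_i)$ be a family in $\ell_2\times\mathbb R\times\ell_2$ that contains $(0,0,0)$ and satisfies*

$$K\|g_i\|\le s_i,\qquad\langle x_i-x_k,g_i-g_k\rangle\ge\kappa\|g_i-g_k\|^2+C_0(s_i-s_k)^2 \tag{3.9}$$

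*for all $i,k$. Then, for any $\mu>0$, there is a maximal monotone $B_2$ with $0\in B_2(0)$ such that $Tx_i=g_i$ for all $i$.*

*Proof.* Put $v_i=V(s_i,g_i)$ and $y_i=Ax_i-J^{-1}v_i$. By (3.8) and (3.9),

$$\langle y_i-y_k,v_i-v_k\rangle=\langle x_i-x_k,g_i-g_k\rangle-\langle J^{-1}v_i-J^{-1}v_k,v_i-v_k\rangle\ge0 .$$

Extend the monotone set $\{(y_i,v_i/\mu)\}$, which contains $(0,0)$, to a maximal monotone graph $B_2$. Then (2.1) gives $Q_\mu^{B_2}Ax_i=y_i$, so $Tx_i=A^*v_i=g_i$. □

**Lemma 3.6.** (i) *Let $1<p<2$ and $q=p/(p-1)$. For every $\kappa>0$, the space $L_p$ has a $\kappa$-flat cone with*

$$C_0=q-1,\qquad K=\max\{1,(D_p/\kappa)^{1/(q-2)}\},$$

*where $D_p\ge1$ depends only on $p$.*

(ii) *The space $L_2(E)$ has a $\kappa$-flat cone for every $\kappa>1/c(E)$.*

*Proof.* Put $\Psi(\zeta)=\frac12\|V\zeta\|^2$. The left side of (3.8) is $(\Psi'(\zeta)-\Psi'(\zeta'))(\zeta-\zeta')$. The cone is convex and $\Psi$ is 2-homogeneous. So it suffices to show that $\Psi$ is $C^2$ for $s>0$ and that, at the nonzero points of the cone,

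$$\Psi''(s,g)[(\dot s,\dot g),(\dot s,\dot g)]\le C_0\dot s^2+\kappa\|\dot g\|^2. \tag{3.10}$$

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian variables on $[0,1]$, and put $\Gamma g=\sum_{i\ge1}g_i\xi_i$.

(i) Identify $L_p$ with $L_p\oplus_pL_p$. Let $\nu_p=\|\xi_0\|_p$, $\nu_q=\|\xi_0\|_q$ and $\nu=\nu_p\nu_q\ge1$. Define

$$Ah=(0,\Gamma h/\nu_p),\qquad V(s,g)=(s\mathbf 1,\nu_p\Gamma g).$$

Then $\|A\|=1$, $A^*V(s,g)=g$, and $\Psi=\frac12Y^{2/q}$ with $Y=|s|^q+\nu^q\|g\|^q$. Since $2/q<1$, the left side of (3.10) is at most

$$\tfrac1qY^{2/q-1}\,Y''[(\dot s,\dot g),(\dot s,\dot g)]\le(q-1)\big(\dot s^2+\nu^q(\|g\|/s)^{q-2}\|\dot g\|^2\big).$$

This proves (i) with $D_p=(q-1)\nu^q$.

(ii) Since $c(E)>1/\kappa$, there are $x,y\in E$ with $\|x-y\|<\kappa\|Jx-Jy\|$. Put $t_0=\|Jx-Jy\|$ and $w=(Jx-Jy)/t_0$. The convex $C^1$ function $t\mapsto\frac12\|Jy+tw\|^2$ has a derivative that increases by $\langle x-y,w\rangle<\kappa t_0$ on $[0,t_0]$. By Lebesgue's theorem on monotone functions, this derivative is differentiable at some point, with slope less than $\kappa$. Hence there is $v_0\in E^*$ such that

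$$\varphi(t)=\tfrac12\|v_0+tw\|^2\quad\text{satisfies}\quad\varphi''(0)<\kappa .$$

For $\rho>0$ put $\psi(\rho)=\mathbb E\,\varphi(\sqrt\rho\,\xi_0)$. This function is smooth on $(0,\infty)$. Since $\varphi'$ has linear growth and is differentiable at $0$, we have $|\varphi'(t)-\varphi'(0)|\le C|t|$ on $\mathbb R$. Dominated convergence gives

$$2\psi'(\rho)=\mathbb E\Big[\xi_0\,\frac{\varphi'(\sqrt\rho\,\xi_0)-\varphi'(0)}{\sqrt\rho}\Big]\longrightarrow\varphi''(0)\qquad(\rho\to0).$$

Fix $\rho>0$ with $2\psi'(\rho)<\kappa$, and define

$$Ah=(\Gamma h)\,J^{-1}w,\qquad V(s,g)=sv_0+(s\sqrt\rho\,\xi_0+\Gamma g)\,w .$$

Then $\|A\|=1$. Also $A^*V(s,g)=g$, because $\Gamma h$ is orthogonal to the constants and to $\xi_0$. For $s>0$,

$$\Psi(s,g)=s^2\psi\big(\rho+\|g\|^2/s^2\big).$$

The second derivative of $\Psi$ at $(1,0)$ is the form $2\psi(\rho)\dot s^2+2\psi'(\rho)\|\dot g\|^2$. The second derivative is norm continuous and homogeneous of degree zero, so (3.10) holds when $K$ and $C_0$ are large enough. □

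We next build an orbit satisfying (3.9). Its components are waves that travel towards the end of a half-line and grow slowly on the way.

Let $S$ be the shift $(Sh)(j)=h(j+1)$ on $\ell_2(\mathbb N_0)$. For $0<\epsilon\le1/2$ and $0<\gamma\le1/48$, put

$$\lambda=1-\epsilon,\qquad\beta=1+\gamma\epsilon^2,\qquad M=\beta S,\qquad f_k(j)=\lambda^{|j-k|}\quad(k\in\mathbb N_0).$$

We have $Sf_k=f_{k-1}$ for $k\ge1$, and $Sf_0=\lambda f_0$. Hence $M$ maps the set $\mathcal K=\{tf_k:t\ge0,\ k\in\mathbb N_0\}$ into itself.

**Lemma 3.7.** (i) *For all $k$,*

$$\|f_k\|^2\le2/\epsilon,\qquad\|(I-M)f_k\|\le3\sqrt\epsilon,\qquad\|(I-M)f_0\|\ge\epsilon/2 .$$

(ii) *If $h$ is a difference of two elements of $\mathcal K$, then*

$$\langle h,(I-M)h\rangle\ge\big(\tfrac12-12\gamma\big)\big(\|(I-M)h\|^2+h(0)^2\big).$$

*Proof.* (i) We have $\|f_k\|^2\le(1+\lambda^2)/(1-\lambda^2)\le2/\epsilon$ and $|f_k(j+1)-f_k(j)|\le2\epsilon f_k(j)$. Hence

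$$\|(I-M)f_k\|\le(2\epsilon+\gamma\epsilon^2)\sqrt{2/\epsilon}\le3\sqrt\epsilon .$$

Also $(I-M)f_0=(1-\beta\lambda)f_0$, where $1-\beta\lambda\ge\epsilon/2$ and $\|f_0\|\ge1$.

(ii) Write $h=tf_k-t'f_{k'}$ and $m=|k-k'|$. Extend $f_k$, $f_{k'}$ and $h$ to $\mathbb Z$ by the same formulas, marking the extensions with a tilde. Let $\nabla$ be the forward difference. Summing geometric series gives

$$\langle\tilde f_k,\tilde f_{k'}\rangle=\lambda^m\Big(\frac{1+\lambda^2}{1-\lambda^2}+m\Big),\qquad\langle\nabla\tilde f_k,\nabla\tilde f_{k'}\rangle=\epsilon^2\lambda^m\Big(\frac2{1-\lambda^2}-\frac m\lambda\Big).$$

Put $Z=t^2+t'^2-2tt'\lambda^m\ge0$. Since $tt'\ge0$,

$$\|\tilde h\|^2\le\frac{1+\lambda^2}{1-\lambda^2}\,Z,\qquad\|\nabla\tilde h\|^2\ge\frac{2\epsilon^2}{1-\lambda^2}\,Z .$$

Thus $\epsilon\|\tilde h\|\le\|\nabla\tilde h\|$. For $j\le0$ we have $\tilde h(j)=\lambda^{-j}h(0)$, so

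$$\sum_{j<0}|\nabla\tilde h(j)|^2=\frac{1-\lambda}{1+\lambda}\,h(0)^2\le h(0)^2 .$$

It follows that

$$\epsilon\|h\|\le\|h-Sh\|+|h(0)|\le\|(I-M)h\|+|h(0)|+\gamma\epsilon^2\|h\| .$$

With $Y=\|(I-M)h\|^2+h(0)^2$, this gives $\epsilon^2\|h\|^2\le8Y$. Finally, $\|Mh\|^2=\beta^2(\|h\|^2-h(0)^2)$ and $\beta^2-1\le3\gamma\epsilon^2$, so

$$2\langle h,(I-M)h\rangle=\|(I-M)h\|^2+\beta^2h(0)^2-(\beta^2-1)\|h\|^2\ge(1-24\gamma)Y .\qquad\square$$

In the next lemma we superpose waves so that the step length of each is dominated by the boundary value of a wider one.

**Lemma 3.8.** *Let $0<\gamma\le1/48$ and $0<\delta\le1$. Put $N_L=2^{2^L}$ and $b=\log_2\frac{12}{\delta\sqrt\gamma}$. There are bounded linear operators $M,\sigma:\ell_2\to\ell_2$ and an orbit $x_n=M^nx_0$ with $\|x_0\|\le1$ such that:*

(i) *for $h=x_n$ and for $h=x_n-x_k$, with any $n,k\ge0$,*

$$\langle h,(I-M)h\rangle\ge(\tfrac12-12\gamma)\big(\|(I-M)h\|^2+\|\sigma h\|^2\big);$$

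(ii) *$\|x_{n+1}-x_n\|\le\sqrt2\,\delta\,\|\sigma x_n\|$ for all $n\ge0$;*

(iii) *$\|x_{N_L+1}-x_{N_L}\|\ge\frac18(\delta/6)^3(\log_2N_L)^{-b}$ for all $L\ge0$.*

*Proof.* Put

$$\epsilon_0=\delta^2/36,\qquad\epsilon_{l+1}=\gamma\epsilon_l^2/4,\qquad\Theta=6/(\delta\sqrt\gamma).$$

Let $\lambda_l,\beta_l,M_l,f_k^l,\mathcal K_l$ be the objects of Lemma 3.7 for $\epsilon=\epsilon_l$. Then

$$\frac{\lambda_{l+1}}{\beta_{l+1}}\ge1-2\epsilon_{l+1}=1-\frac{\gamma\epsilon_l^2}2\ge\frac1{\beta_l}. \tag{3.11}$$

Also $\epsilon_L\le36^{-2^L}$, so $N_L\epsilon_L\le1/2$.

Identify $\ell_2$ with an orthogonal sum of copies of $\ell_2(\mathbb N_0)$, indexed by the pairs $(L,l)$ with $0\le l\le L$. Let $M$ act as $M_l$ on the copy $(L,l)$, and let $\sigma x$ list the zeroth entries of all components of $x$. Define

$$\omega_{L,l}=2^{-L-2}\,\Theta^{\,l-L}\sqrt{\epsilon_l},\qquad x_0^{L,l}=\omega_{L,l}\,\beta_l^{-N_L}f^l_{N_L}.$$

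By Lemma 3.7(i) and $\Theta\ge2$,

$$\|x_0\|^2\le\sum_{L\ge0}\sum_{l=0}^L2\cdot4^{-L-2}\,\Theta^{2(l-L)}\le1 .$$

Every component $x_n^{L,l}$ lies in $\mathcal K_l$. Summing Lemma 3.7(ii) over the components proves (i).

To prove (ii), fix $L$ and drop it from the notation. The amplitudes satisfy

$$\delta\,\omega_{l+1}=3\sqrt{\epsilon_l}\,\omega_l\qquad(0\le l<L).$$

Suppose first that $n\le N_L$, and put $t=N_L-n$. Then

$$x_n^l=\omega_l\beta_l^{-t}f_t^l,\qquad x_n^l(0)=\omega_l(\lambda_l/\beta_l)^t .$$

For $l<L$, Lemma 3.7(i) and (3.11) give

$$\|(I-M_l)x_n^l\|\le3\sqrt{\epsilon_l}\,\omega_l\beta_l^{-t}=\delta\,\omega_{l+1}\beta_l^{-t}\le\delta\,x_n^{l+1}(0).$$

For $l=L$ we have $\lambda_L^t\ge1-N_L\epsilon_L\ge1/2$, and hence

$$\|(I-M_L)x_n^L\|\le3\sqrt{\epsilon_L}\,\lambda_L^{-t}x_n^L(0)\le\delta\,x_n^L(0).$$

Suppose next that $n>N_L$. Then $x_n^l=x_n^l(0)f_0^l$, so $\|(I-M_l)x_n^l\|\le\delta\,x_n^l(0)$ for every $l\le L$.

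In either case each zeroth entry is used at most twice. Squaring and summing over $l$ and $L$ proves (ii).

At time $N_L$, the component $(L,0)$ equals $\omega_{L,0}f_0^0$. By Lemma 3.7(i),

$$\|x_{N_L+1}-x_{N_L}\|\ge\tfrac12\epsilon_0\,\omega_{L,0}=\tfrac18\epsilon_0^{3/2}(2\Theta)^{-L}.$$

Since $2\Theta=2^b$ and $2^L=\log_2N_L$, this is (iii). □

**Theorem 3.9.** *Let $0<\tau<2$, and suppose that $E$ has a $\kappa$-flat cone with constants $K,C_0$, where $\kappa<\tau/2$. Put*

$$\gamma=\min\Big\{\frac1{48},\ \frac1{12}\Big(\frac12-\frac\kappa\tau\Big)\Big\},\qquad b=\log_2\Big(36K\sqrt{\frac{C_0}{\gamma\tau}}\Big).$$

*There are a constant $c_0>0$ and a problem (1.1) with $H=\ell_2$, $B_1=0$, $\|A\|\le1$ and $0\in\Omega$, for which Algorithm 1, started at some $x_0$ with $\|x_0\|\le1$, satisfies*

$$\tau\operatorname{res}(x_N)\ge\|x_{N+1}-x_N\|\ge c_0(\log_2N)^{-b}\qquad\text{for all }N=2^{2^L},\ L\ge0. \tag{3.12}$$

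*Moreover, $\mathcal E_N(E,\tau)\ge(c_0/\tau)(2\log_2N)^{-b}$ for every $N\ge2$.*

*Proof.* Apply Lemma 3.8 with this $\gamma$ and with $\delta=\sqrt{\tau/C_0}\,/(3K)<1$. The exponent $b$ of that lemma is the one stated here. Put

$$g_n=\frac{(I-M)x_n}{\tau},\qquad s_n=\frac{\|\sigma x_n\|}{2\sqrt{C_0\tau}} .$$

By Lemma 3.8(ii), $K\|g_n\|\le\frac{2\sqrt2}{3}s_n\le s_n$. Since $\frac12-12\gamma\ge\max\{\kappa/\tau,\frac14\}$, Lemma 3.8(i) gives

$$\langle x_n-x_k,g_n-g_k\rangle\ge\kappa\|g_n-g_k\|^2+\frac{\|\sigma x_n-\sigma x_k\|^2}{4\tau}\ge\kappa\|g_n-g_k\|^2+C_0(s_n-s_k)^2 .$$

The same holds with $(0,0,0)$ in place of $(x_k,s_k,g_k)$.

Lemma 3.5 therefore provides $B_2$ with $0\in B_2(0)$ and $Tx_n=g_n$. With $B_1=0$ we get $Gx_n=x_n-\tau g_n=x_{n+1}$, so $\{x_n\}$ is generated by Algorithm 1. Now (3.12) follows from Lemma 3.8(iii) and $\|Tx\|\le\|Rx\|$.

For arbitrary $N\ge2$, choose $L$ with $N\le N_L\le N^2$, and start the algorithm at $x_{N_L-N}$. This point has norm at most one by (3.3), and its $N$th iterate is $x_{N_L}$. □

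### 3.3 The worst-case rate

**Theorem 3.10.** *Let $1<p<2$. There is $C_p$ with the following property. For every $\tau\in(0,2)$ there are $a,b,c_1,c_2>0$, depending only on $p$ and $\tau$, such that*

$$c_1(\log N)^{-b}\le\mathcal E_N(L_p,\tau)\le c_2(\log N)^{-a}\qquad(N\ge2),$$

*and both $a$ and $b$ differ from*

$$\frac{p}{2(2-p)}\log_2\frac1\tau$$

*by at most $C_p$. A single problem with target $L_p$ satisfies (3.12).*

*Proof.* For the upper bound, use Theorem 3.3(iv) if $\tau\le1/2$ and Theorem 3.3(iii) otherwise. In the second case, both $a$ and $\log_2(1/\tau)$ are bounded by one in absolute value.

For the lower bound, take $\kappa=\tau/4$ in Lemma 3.6(i). Then $K=(4D_p/\tau)^{1/(q-2)}$ and $C_0=q-1$. Theorem 3.9 applies with $\gamma=1/48$ and

$$b=\Big(\frac12+\frac1{q-2}\Big)\log_2\frac1\tau+C_p' ,$$

where $C_p'$ depends only on $p$. Finally, $\frac12+\frac1{q-2}=\frac{p}{2(2-p)}$. □

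**Theorem 3.11.** *Let $E$ be reflexive, smooth and strictly convex, and let $0<\tau<2$.*

(i) *If $\tau\le2/c(E)$, then $\mathcal E_N(L_2(E),\tau)=O(N^{-1/4})$.*

(ii) *If $\tau>2/c(E)$, there are $a,b,c_1,c_2>0$ such that*

$$c_1(\log N)^{-b}\le\mathcal E_N(L_2(E),\tau)\le c_2(\log N)^{-a}\qquad(N\ge2),$$

*and a single problem with target $L_2(E)$ satisfies (3.12).*

*In particular, for the target $L_2(E)$, some constant step in $(0,2)$ gives a polynomial worst-case rate if and only if $E$ is 2-uniformly smooth. Every such step does so if and only if $E$ is a Hilbert space.*

*Proof.* Since $c(L_2(E))=c(E)$, the upper bounds are contained in Theorem 3.3. If $\tau>2/c(E)$, choose $\kappa$ with $1/c(E)<\kappa<\tau/2$, and apply Lemma 3.6(ii) and Theorem 3.9.

It remains to identify the case $c(E)=1$. Then $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ for all $x,y$. Applying this to $x+y$ and $x-y$ gives the reverse inequality, so the parallelogram law holds. The converse is clear. □

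## 4 Application

The first algorithm of Tang, Gibali and Cho [22] replaces the step (1.2) by

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=Gw_n,\\ d_n=w_n-y_n-\tau(Tw_n-Ty_n),\\ x_{n+1}=w_n-\alpha_nd_n,\end{cases}\tag{4.1}$$

where $\alpha_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\alpha_n=0$ otherwise. Its analysis requires $\tau$ to be smaller than the reciprocal of a Lipschitz constant of $T$. By (3.5) and Lemma 2.1(iii), $c(E)$ is such a constant when it is finite and $\|A\|\le1$. Flat cones show that a restriction of this kind is necessary.

**Theorem 4.1.** *Suppose that the target is $L_p$ with $1<p<2$ and $\tau>0$, or that it is $L_2(E)$ and $\tau>1/c(E)$. There are a problem (1.1) with $\|A\|\le1$ and $\Omega\neq\emptyset$, and a point $w\notin\Omega$, such that (4.1) started at $x_0=x_1=w$ remains at $w$ for every choice of $\{\theta_n\}$.*

*Proof.* By Lemma 3.6, the target has a $\kappa$-flat cone with $\kappa<\tau$. Choose orthogonal nonzero vectors $g,g'\in\ell_2$ of norm at most $1/K$, with $g'$ so small that

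$$\kappa(\|g\|^2+\|g'\|^2)\le\tau\|g\|^2 .$$

For $t>0$, put $w=t(g+g')$ and $y=w-\tau g$. Consider the triples $(w,1,g)$, $(y,1,g')$ and $(0,0,0)$. We have

$$\langle w-y,g-g'\rangle=\tau\|g\|^2\ge\kappa\|g-g'\|^2,\qquad\langle w,g\rangle=t\|g\|^2,\qquad\langle y,g'\rangle=t\|g'\|^2 .$$

So (3.9) holds for large $t$. Lemma 3.5 gives $B_2$ with $0\in B_2(0)$, $Tw=g$ and $Ty=g'$. Take $B_1=0$. Then $0\in\Omega$, and $w\notin\Omega$ because $Tw\ne0$.

If $x_{n-1}=x_n=w$, then $w_n=w$, $y_n=y$ and $d_n=\tau g'$. Hence $\langle w_n-y_n,d_n\rangle=\tau^2\langle g,g'\rangle=0$, and $x_{n+1}=w$. □

The standing hypothesis of [22, Section 3] must therefore include 2-uniform smoothness, as its Lemma 3.2 does. Under 2-uniform convexity and smoothness alone, there may be no step size for which (4.1) solves all consistent problems.

## 5 Examples

**Example 5.1.** For $2<p<\infty$ we have $c(L_p)=p-1$, by the sharp smoothness inequality in [3]. For the target $L_2(L_p)$, Algorithm 1 converges weakly for all $\tau\in(0,2)$. Its worst-case last-iterate rate is polynomial exactly when $\tau\le2/(p-1)$.

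**Example 5.2.** Let $E$ be $\mathbb R^2$ with the $\ell_p$ norm, $1<p<2$. The second coordinate of $J(1,t)$ is of order $t^{p-1}$ as $t\downarrow0$, so $c(E)=\infty$. The space $L_2(E)$ is isomorphic to a Hilbert space, with distortion tending to one as $p\to2$. Nevertheless, no constant step in $(0,2)$ gives a polynomial worst-case rate. An arbitrarily small change of a Hilbert norm on the target can thus destroy the polynomial rate.

**Example 5.3.** Fix $\tau\in(0,2)$ and choose $p>1+2/\tau$. The problem supplied by Theorem 3.11 for $L_2(L_p)$ yields an operator $T:\ell_2\to\ell_2$ with $T0=0$. By (3.5) and Lemma 2.1(iii), $T$ is monotone, $(p-1)$-Lipschitz and satisfies $\langle x,Tx\rangle\ge\|Tx\|^2$. Along an orbit of $x_{n+1}=x_n-\tau Tx_n$,

$$\min_{n\le N}\|Tx_n\|=O(N^{-1/2}),\qquad\limsup_{N\to\infty}\,(\log N)^b\|Tx_N\|>0 .$$

Hence the best-iterate bound for star-cocoercive operators in [14] has no polynomial last-iterate counterpart, even for operators that are also monotone and Lipschitz continuous.

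## 6 Conclusion

For consistent problems with $\|A\|\le1$ and a constant step in $(0,2)$, the last iterate of (1.2) has a uniform logarithmic rate in every reflexive, smooth and strictly convex target. In $L_p[0,1]$ with $1<p<2$, this rate cannot be improved to a polynomial one. In $L_2(E)$, the change from polynomial to logarithmic behaviour occurs exactly at $\tau=2/c(E)$.

We determine the exponent of $\log N$ in $L_p$ only up to an additive constant. The lower bounds use infinite-dimensional spaces, and the rate results concern (1.2) without inertia or anchoring.
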